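\documentclass[reqno, 11pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\nn}{\mathcal N}
\newcommand{\ee}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\supp}{\operatorname{supp}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{hyp}[thm]{Hypothesis}
\theoremstyle{definition}
\newtheorem{exam}[thm]{Example}
\def\pf{{\noindent \bf Proof: }}

\begin{document}

\title[Localization with Cantor type randomness]{Localization beyond the Aizenman--Molchanov threshold for long range Anderson models with Cantor type randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

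\begin{abstract}
We study the Anderson model on $\ZZ^d$ with translation invariant hopping of size at most $|x|^{-r}$ and non-rational symbol. The single site distribution is compactly supported, $\alpha$-H\"older continuous and uniformly perfect, as a Cantor measure is. The usual fractional moment argument needs $r>d/\alpha$. We prove that the spectrum is almost surely pure point at large disorder as soon as $r>\max\{d,d/(2\alpha)\}$. For the middle third Cantor measure this is the whole range $r>d$.

The exponent $d/(2\alpha)$ is sharp for the Green function estimate that we prove. If the distribution is Ahlfors $\alpha$-regular, the hopping is comparable to $|x|^{-r}$ and $d<r<d/(2\alpha)$, then the particle spreads over distances that diverge as the disorder tends to infinity. We do not determine the spectral type in this last range.
\end{abstract}

\maketitle

\tableofcontents

\noindent {\bf AMS 2020 MSC:} 82B44, 47B80, 81Q10, 28A80

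\section{The Model}

Let $\omega_j$, $j\in\ZZ^d$, be independent real random variables with common distribution $\mu$, and let $P_j$ be the projection onto $\delta_j$. This paper is about the operators
\begin{equation}\label{model}
H^\omega=\eps H_0+\sum_{j\in\ZZ^d}\omega_jP_j,\qquad (H_0f)(x)=\sum_y t(x-y)f(y),
\end{equation}
on $\ell^2(\ZZ^d)$, where $0<\eps\le1$. Small $\eps$ means large disorder. We write $\br{x}=1+|x|$ and $\Lambda_R=[-R,R]^d\cap\ZZ^d$. For an interval $I$, we write $KI$ for the concentric interval of length $K|I|$.

\begin{hyp}\label{hyp}
The measure $\mu$ has compact support, and
\begin{enumerate}
\item[(a)] for some $0<\alpha<1$ and $C<\infty$, $\mu(I)\le C|I|^\alpha$ for all intervals $I$;
\item[(b)] $\mu$ is uniformly perfect: there is an integer $K\ge2$ such that $\mu(I)\le\frac12\mu(KI)$ whenever $|I|\le1/K$.
\end{enumerate}
\end{hyp}

We call a compactly supported $\mu$ \emph{$\alpha$-regular} if it satisfies (a) and $\mu([v-\delta,v+\delta])\ge c\delta^\alpha$ for some $c>0$, all $v\in\supp\mu$ and all $0<\delta\le1$. Such measures are singular and satisfy (b).

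\begin{hyp}\label{hyp2}
We have $t(-x)=\overline{t(x)}$ and $t(0)=0$, and
\begin{enumerate}
\item[(a)] $|t(x)|\le C\br{x}^{-r}$ for some $r>d$;
\item[(b)] the symbol $\sum_xt(x)e^{ix\cdot\xi}$ is not a quotient of two trigonometric polynomials. Equivalently, no finitely supported $\varphi\neq0$ has $H_0\varphi$ finitely supported.
\end{enumerate}
\end{hyp}

Section \ref{sec-ex} shows that $t(x)=|x|^{-r}$ and the fractional Laplacian satisfy Hypothesis \ref{hyp2}.

For $z\in\CC^+$ we set $G(z)=(H^\omega-z)^{-1}$, $G(x,y;z)=\langle\delta_x,G(z)\delta_y\rangle$ and
\begin{equation}\label{u}
u_z(y)=\frac{G(y,0;z)}{G(0,0;z)} .
\end{equation}
Thus $u_z$ is the square summable solution of $(H^\omega-z)u=0$ on $\ZZ^d\setminus\{0\}$ with $u(0)=1$. The spectral projections of $H^\omega$ are denoted by $E_{H^\omega}(\cdot)$, and the density of states measure is $\nn(I)=\EE\langle\delta_0,E_{H^\omega}(I)\delta_0\rangle$.

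Anderson \cite{A} predicted localization at large disorder for $r>d$, and resonance counting identifies $r=d$ as the borderline, see Levitov \cite{L}. Aizenman--Molchanov \cite{AM} proved the prediction for regular densities. Their method uses a moment of order $s$. It needs $rs>d$ to sum the hopping, and $s<\alpha$ to average over one site. For a H\"older continuous $\mu$ it therefore stops at $r=d/\alpha$. The same restriction appears for the fractional Laplacian in Disertori--Maturana Escobar--Rojas-Molina \cite{DMR}.

For H\"older continuous laws, singular ones included, Shi \cite{Sh} proved power law localization by multiscale analysis for large $r$. Jiang--Shi \cite{JS2} recently treated such laws at non-subcritical decay exponents. In one dimension Jiang--Shi \cite{JS1} also obtained localization at every disorder for $r>3/2$, by spectral averaging, and Liu--Shi--Zhang \cite{LSZ} obtained localization near the spectral edge for Bernoulli potentials and rational symbols. We know of no earlier theorem giving localization in the whole spectrum for a singular $\mu$ with $\alpha r<d$.

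The work of Dolai--Krishna \cite{DK} suggests a reason for this barrier. They study the eigenvalue statistics of (\ref{model}) on the scale $L^{-d/\alpha}$, which is the level spacing in $\Lambda_L$ when $H_0=0$ and $\mu$ is $\alpha$-regular. If $\alpha r<d$, then for large $L$ the hopping $\eps L^{-r}$ across the box exceeds this spacing, however small $\eps$ is, and one expects resonances on all large scales. They leave open whether the $\alpha$-upper derivative of $\nn$, which governs their scale, can be positive when $H_0\ne0$.

We show that under our hypotheses this spacing does not survive below the energy scale $\eps^2$, and that the barrier moves by a factor of two.

\begin{thm}\label{main}
Assume Hypotheses \ref{hyp} and \ref{hyp2}, and let $r>d/(2\alpha)$. Fix $s$ and $\gamma$ with
$$
d/r<s<\min\{1,2\alpha\},\qquad d<\gamma<rs .
$$
There are $\eps_0>0$ and a function $\theta(\eps)$, tending to $0$ with $\eps$, such that the following hold for $0<\eps\le\eps_0$.
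\begin{enumerate}
\item[(i)] For all $y\neq0$,
$$
\sup_{z\in\CC^+}\EE|u_z(y)|^s\le\theta(\eps)\br{y}^{-\gamma}.
$$
\item[(ii)] Almost surely $H^\omega$ has pure point spectrum. It has an orthonormal basis of eigenfunctions $\psi$ with $\sum_x\br{x}^\kappa|\psi(x)|^s<\infty$ for every $\kappa<\gamma-d$.
\end{enumerate}
\end{thm}

When $\alpha\ge1/2$ the theorem covers all $r>d$, exactly as for a bounded density. One ingredient of its proof holds at every disorder. Put $\ell_\eps=1+\log(1/\eps)$.

\begin{thm}\label{ids}
Assume Hypotheses \ref{hyp} and \ref{hyp2}, and let $\alpha<\beta<1$. There are $C$ and $m$ such that for all $0<\eps\le1$ and all intervals $I$,
$$
\nn(I)\le C\,\ell_\eps^m\,\eps^{2\alpha}\left(\frac{|I|}{\eps^2}\right)^\beta .
$$
\end{thm}

For these models the $\alpha$-upper derivative of $\nn$ therefore vanishes at every energy. The processes $\zeta^\omega_{L,E}$ of \cite{DK}, whose mean on $I$ is $|\Lambda_L|\,\nn(E+|\Lambda_L|^{-1/\alpha}I)$, tend to zero. For nearest neighbour hopping in one dimension, a density of states more regular than $\mu$ was obtained and used by Bourgain \cite{B}.

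To describe what happens below $d/(2\alpha)$ we define, for $\kappa>0$,
\begin{align*}
X_\kappa(\eps)&=\sup_{z\in\CC^+}\ \sum_{y}|y|^\kappa\,\EE\min\{1,|u_z(y)|^2\},\\
M_\kappa(\eps)&=\sup_{\tau>0}\ \sum_y|y|^\kappa\,\EE|\langle\delta_y,e^{-i\tau H^\omega}\delta_0\rangle|^2 .
\end{align*}
Under the assumptions of Theorem \ref{main}, $X_\kappa(\eps)\to0$ as $\eps\to0$ for $\kappa<\gamma-d$.

\begin{thm}\label{sharp}
Let $\mu$ be $\alpha$-regular. Let $H_0$ be self-adjoint with $t(0)=0$ and $c|x|^{-r}\le|t(x)|\le C|x|^{-r}$ for $x\ne0$, where $c>0$ and $d<r<d/(2\alpha)$. Then for every $\kappa>0$, as $\eps\to0$,
$$
\min\{X_\kappa(\eps),M_\kappa(\eps)\}\ \ge\ \eps^{-\frac{\kappa\alpha}{d-\alpha r}+o(1)} .
$$
\end{thm}

Take, for instance, $t(x)=|x|^{-r}$ and an $\alpha$-regular $\mu$ with $\alpha<1/2$. The large disorder limit then has a transition at $r=d/(2\alpha)$. Above this value $u_z$ concentrates on one site, uniformly in $z$. Below it the particle spreads over distances that diverge with the disorder, although the hopping is summable.

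Theorem \ref{sharp} does not assert continuous spectrum, and we leave the spectral type for $d<r\le d/(2\alpha)$ open. Parts (b) of the two hypotheses are not needed in the Aizenman--Molchanov range, but our proof uses both. We do not know whether Hypothesis \ref{hyp}(b) can be dropped.

\section{Ideas of Proofs}

The exponent $d/(2\alpha)$ comes from the following heuristic count. The neighbours of a site shift its energy by a random amount of order $\eps^2$. If this shift is smoothly distributed, then the singularity of $\mu$ is visible only above the scale $\eps^2$. The hopping $\eps R^{-r}$ reaches that scale at $R=\eps^{-1/r}$. The expected number of resonant sites within this distance is $R^d\eps^{2\alpha}=\eps^{2\alpha-d/r}$, which is small exactly when $r>d/(2\alpha)$.

To make this rigorous we need moments of order $s>\alpha$, so we must average over several sites at once. The difficulty is that the hopping has long range. The surroundings of a block of sites change every matrix element inside it, and might cancel the hopping there. We use three facts that hold whatever the surroundings are.

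First, a solution that is large at a site $y$, compared with a weighted average of its values, has relative size at least $c\eps$ on many sites near $y$. This is a consequence of Hypothesis \ref{hyp2}(b).

Second, if $h$ and $h'$ are such solutions for potentials $\omega$ and $\omega'$ that differ only near $y$, then Green's identity makes $\sum_a(\omega_a-\omega'_a)\overline{h'(a)}h(a)$ small. After sorting the solutions by their rough values on these sites, the resonant potentials lie close to a few monotone hypersurfaces. No eigenvalue is differentiated, so multiple resonances need no separate treatment.

Third, a product of many uniformly perfect measures gives mass $O(\delta^\beta)$ to the $\delta$-neighbourhood of such a hypersurface, with $\beta$ close to $1$. For hyperplanes this is the growth of dimension under convolution, see Feng--Nguyen--Wang \cite{FNW} and Rossi--Shmerkin \cite{RS}. We prove the nonlinear version by Bernoulli decompositions and Sperner's lemma. These tools were brought into localization theory by Bourgain--Kenig \cite{BK} and Aizenman--Germinet--Klein--Warzel \cite{AGKW}.

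These facts give the inequality of \cite{AM} for the moment of order $s$, with the small factor $\eps^{2\alpha-s}$ up to logarithms. At sites where the solution is not large compared with its weighted average, the inequality is trivial.

For pure point spectrum, the criterion of Simon--Wolff \cite{SW} cannot be applied directly, since $\mu$ is singular. We show that the energies at which it fails can be covered like a set of dimension $1-c_*$, for a fixed $c_*>0$. Since $\beta$ can be taken larger than $1-c_*$, the averaged spectral measure misses them. A finite rank argument in the spirit of Howland \cite{H} finishes the proof.

\section{Preliminaries}

In this section we assume Hypotheses \ref{hyp} and \ref{hyp2}. Constants do not depend on $\eps$, $z$ or $\omega$ unless we say so. We write $\PP_B$ and $\EE_B$ for integration over $(\omega_a)_{a\in B}$ with the other variables fixed. Inner products are linear in the second argument. The spectrum lies in $[-E_0,E_0]$, where $E_0=\max_{v\in\supp\mu}|v|+\sum_x|t(x)|$.

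Since $1/G(x,x;z)-\omega_x$ does not depend on $\omega_x$, Hypothesis \ref{hyp}(a) gives
\begin{equation}\label{tail}
\PP\big(|G(x,x;z)|>\lambda\big)\le C\lambda^{-\alpha}.
\end{equation}

The first lemma is the standard iteration of \cite{AM}.

\begin{lemma}\label{iter}
Let $\gamma>d$, and let $f\ge0$ be bounded on $\ZZ^d$, with $f(0)\le1$ and $f(y)\le\theta\sum_a\br{y-a}^{-\gamma}f(a)$ for $y\ne0$. If $\theta$ is small enough, depending only on $d$ and $\gamma$, then $f(y)\le2\theta\br{y}^{-\gamma}$ for $y\neq0$.
\end{lemma}
\pf Put $k(y)=\br{y}^{-\gamma}$. There is $C_\gamma$ with $k*k\le C_\gamma k$ and $\|k\|_1\le C_\gamma$. If $\theta C_\gamma\le1/2$, iterating $f\le\delta_0+\theta k*f$ gives $f\le\delta_0+\sum_{n\ge1}\theta^nC_\gamma^{n-1}k$. \qed

\begin{lemma}\label{flat}
For every $0<\beta<1$ there are an integer $m\ge2$ and a constant $C$, depending only on $\beta$ and $\mu$, with the following property. Let $w_1,\dots,w_m>0$ have minimum $w_-$ and maximum $w_+$. Suppose that $F:\RR^m\to\RR$ satisfies
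\begin{equation}\label{mono}
w_j\tau\le F(v+\tau e_j)-F(v)\le8w_j\tau\qquad(v\in\RR^m,\ \tau>0,\ 1\le j\le m).
\end{equation}
Then for $0<\delta\le w_-$,
$$
\mu^{\otimes m}\big(|F|\le\delta\big)\le C\left(\frac{\delta}{w_-}\right)^\beta\left(\frac{w_-}{w_+}\right)^\alpha .
$$
\end{lemma}
\pf By scaling we may take $w_-=1$. Put $Q(\delta)=\mu^{\otimes m}(|F|\le\delta)$. Integrating first over a variable of weight $w_+$ gives $Q(1)\le Cw_+^{-\alpha}$. It remains to prove that $Q(\delta)\le C\delta^\beta Q(1)$ for $\delta\le1$.

We begin by coupling $\mu$ with itself on a given scale $0<l\le1/(3K)$. Let $I_k=[kl,(k+1)l)$, and let $\mu_k$ be $\mu$ conditioned on $I_k$ when $\mu(I_k)>0$. Hypothesis \ref{hyp}(b), applied to $I_{k-1}\cup I_k\cup I_{k+1}$, shows that for every $k$ there is $k'$ with
\begin{equation}\label{partner}
2\le|k-k'|\le2K,\qquad \mu(I_{k'})\ge\mu(I_k)/(4K).
\end{equation}
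The symmetric measure
$$
\frac1{4K}\sum_{2\le|k-k'|\le2K}\min\{\mu(I_k),\mu(I_{k'})\}\ \mu_k\otimes\mu_{k'}
$$
has marginals at most $\mu$. We put the missing mass on the diagonal and obtain an exchangeable pair $(v,v')$ with both marginals equal to $\mu$. Either $v=v'$ or $l\le|v-v'|\le3Kl$. By (\ref{partner}),
$$
\PP(v'\ne v\mid v)\ge p:=(4K)^{-2}\quad\text{almost surely}.
$$

Let $L=72K$ and $\delta\le\delta_1:=1/(3Lm)$. Take independent pairs $(v_j,v'_j)$, $1\le j\le m$, on the scales $l_j=3\delta/w_j$. Let $\mathcal G$ be the $\sigma$-algebra generated by the unordered pairs, and let $n$ be the number of $j$ with $v_j\ne v'_j$.

Given $\mathcal G$, the vector $v$ is uniformly distributed on the vertices of an $n$-dimensional box. Along each edge of this box, taken upwards, $F$ increases by at least $3\delta$ and at most $L\delta$. The vertices with $|F|\le\delta$ thus form an antichain. Put $\bar F=\EE(F(v)\mid\mathcal G)$ and $\lambda=L\delta\sqrt{m\log m}$. Sperner's lemma and the bounded differences inequality give
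\begin{equation}\label{sperner}
\PP(|F|\le\delta\mid\mathcal G)\le n^{-1/2},\qquad
\PP(|F-\bar F|\ge\lambda\mid\mathcal G)\le2m^{-2}.
\end{equation}
Also $|F-\bar F|\le Lm\delta$ always. We split the event $\{|F(v)|\le\delta\}$ into three parts.

The part with $n<pm/2$ has probability at most $e^{-pm/8}Q(\delta)$. Indeed, given $v$, the variable $n$ dominates a binomial variable with parameters $m$ and $p$.

The part with $n\ge pm/2$ and $|\bar F|\le\lambda+\delta$ has probability at most
$$
(pm/2)^{-1/2}\,\PP(|\bar F|\le\lambda+\delta)\le2(pm/2)^{-1/2}Q(3\lambda),
$$
by the two bounds in (\ref{sperner}).

On the remaining part $\lambda+\delta<|\bar F|\le(Lm+1)\delta$. This event is in $\mathcal G$ and implies $|F|\le3Lm\delta$. By the second bound in (\ref{sperner}), this part has probability at most $2m^{-2}Q(3Lm\delta)$.

For large $m$ we conclude that
\begin{equation}\label{recur}
Q(\delta)\le4(pm/2)^{-1/2}\,Q\big(3L\sqrt{m\log m}\,\delta\big)+4m^{-2}\,Q(3Lm\delta),\qquad\delta\le\delta_1 .
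\end{equation}
As $\beta<1$, we can fix $m$ so large that also
$$
4(pm/2)^{-1/2}\big(3L\sqrt{m\log m}\big)^\beta+4m^{-2}(3Lm)^\beta\le1 .
$$
The bound $Q(\delta)\le(\delta/\delta_1)^\beta Q(1)$ is trivial for $\delta_1\le\delta\le1$. Both arguments on the right of (\ref{recur}) lie in $[2\delta,1]$. So the bound extends to $2^{-k}\delta_1\le\delta\le1$ by induction on $k$. \qed

\medskip
Fix $q$ with $d<q<r$, and put $\|h\|_*=\sum_a\br{a}^{-q}|h(a)|$.

\begin{lemma}\label{spread}
For every integer $n\ge1$ and every $\Gamma\ge1$ there are $R$ and $c_0>0$ with the following property. If $h(0)=1$ and $\|h\|_*\le\Gamma$, then $|h(a)|+|(H_0h)(a)|\ge c_0$ for at least $n$ sites $a\in\Lambda_R$.
\end{lemma}
\pf Otherwise there are counterexamples $h_k$ for $R=k$ and $c_0=1/k$. A subsequence converges pointwise to some $h$ with $h(0)=1$ and $\|h\|_*\le\Gamma$. For fixed $a$,
$$
\sum_{|b|>L}|t(a-b)h_k(b)|\le C_a\Gamma L^{q-r},
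$$
so $H_0h_k\to H_0h$ pointwise along this subsequence. Hence $|h|+|H_0h|$ is non-zero at fewer than $n$ sites. This contradicts Hypothesis \ref{hyp2}(b). \qed

\medskip
The next proposition takes the place of averaging over one site. For $\alpha<\beta<1$ put
$$
\Psi(\delta)=\min\{\delta^\alpha,\ \eps^{2\alpha-2\beta}\delta^\beta\}.
$$
The second term is the smaller one when $\delta\le\eps^2$. Moreover $\Psi(b\delta)\le b^\beta\Psi(\delta)$ for $b\ge1$.

\begin{prop}\label{res}
Let $\alpha<\beta<1$ and $\Gamma\ge1$, and let $m$ be as in Lemma \ref{flat}. There are $R$ and $C$ such that the following holds for $0<\eps\le1$, $|z|\le E_0+1$, $\delta>0$ and $y\in\ZZ^d$.

Let $B$ be the cube $y+\Lambda_R$, possibly with one site other than $y$ removed, and fix the potential outside $B$. Let $\ee\subset(\supp\mu)^B$ be measurable. Suppose that functions $h^\omega$ on $\ZZ^d$, depending measurably on $\omega\in\ee$, satisfy for all $\omega,\omega'\in\ee$:
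\begin{enumerate}
\item[(a)] $h^\omega(y)=1$ and $\|h^\omega(y+\cdot)\|_*\le\Gamma$;
\item[(b)] $|((H^\omega-z)h^\omega)(a)|\le\delta$ for $a\in B$;
\item[(c)] $\big|\sum_{a\in B}(\omega_a-\omega'_a)\overline{h^{\omega'}(a)}\,h^\omega(a)\big|\le\delta$.
\end{enumerate}
Then $\PP_B(\ee)\le C\ell_\eps^m\Psi(\delta)$.
\end{prop}
\pf If $\omega,\omega'\in\ee$ differ only at $y$, then (c) gives $|\omega_y-\omega'_y|\le\delta$. So $\PP_B(\ee)\le C\delta^\alpha$. We may therefore assume $\delta\le c_2\eps^2$, where $c_2$ is a small constant.

Take $R$ and $c_0$ from Lemma \ref{spread} with $n=m+1$. For each $h=h^\omega$ there are $m-1$ sites $a\in B\setminus\{y\}$ with $|h(a)|+|(H_0h)(a)|\ge c_0$. By (b), $\eps|(H_0h)(a)|\le\delta+C|h(a)|$. So $|h(a)|\ge c_1\eps$ at these sites, provided $c_2\le c_0/2$. Adding the site $y$ and using (a), we get a set $A\subset B$ with $y\in A$, $|A|=m$ and
$$
c_1\eps\le|h(a)|\le C\qquad(a\in A).
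$$

Partition $\CC\setminus\{0\}$ into the cells
$$
\{\zeta:\ 2^k\le|\zeta|<2^{k+1},\ j\pi/3\le\arg\zeta<(j+1)\pi/3\}.
$$
Sort the $\omega\in\ee$ according to the first admissible set $A$, in some fixed order, and the cells containing $h^\omega(a)$ for $a\in A$. This gives at most $C\ell_\eps^m$ measurable classes.

Fix a class and fix the potential on $B\setminus A$. Let $S\subset\RR^A$ be the resulting section of the class, which we may assume to be non-empty. If the cell at $a$ has inner radius $2^{k_a}$, put $w_a=4^{k_a}/2$. Then $w_a\ge c_1^2\eps^2/8$ and $w_y=1/2$. For $v,v'\in S$, the real part of the sum in (c) gives
\begin{equation}\label{green}
\Big|\sum_{a\in A}b_a(v_a-v'_a)\Big|\le\delta\quad\text{for some } b_a\in[w_a,8w_a].
\end{equation}
Define
$$
F(v)=\inf_{v'\in S}\ \sum_{a\in A}w_a\big(8(v_a-v'_a)^+-(v_a-v'_a)^-\big),\qquad v\in\RR^A .
$$
Each function under the infimum satisfies (\ref{mono}), and hence so does $F$. For $v\in S$ we have $F(v)\le0$, by taking $v'=v$, and $F(v)\ge-\delta$, by (\ref{green}).

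If $c_2\le c_1^2/8$, then $\delta\le w_-$ and Lemma \ref{flat} applies. It gives
$$
\mu^{\otimes m}(S)\le C\delta^\beta w_-^{\alpha-\beta}\le C\eps^{2\alpha-2\beta}\delta^\beta .
$$
Integrate over the potential on $B\setminus A$ and sum over the classes. \qed

\medskip
We first apply this to spectral projections. Let $\nu_a(I)=\langle\delta_a,E_{H^\omega}(I)\delta_0\rangle$ and $\nu=\nu_0$. The total variation satisfies
\begin{equation}\label{cs}
|\nu_a|(I)\le\nu(I)^{1/2}\langle\delta_a,E_{H^\omega}(I)\delta_a\rangle^{1/2}.
\end{equation}
Let $\psi_E(a)=(d\nu_a/d\nu)(E)$. Computing the derivative along dyadic intervals makes it jointly measurable in $(\omega,E)$. Define the random set of energies
$$
D_\Gamma=\{E:\ \|\psi_E\|_*\le\Gamma\}.
$$
By Markov's inequality,
\begin{equation}\label{markov}
\nu(I\setminus D_\Gamma)\le\Gamma^{-1}\sum_a\br{a}^{-q}|\nu_a|(I).
\end{equation}
In particular $\nu$ is carried by the union of the sets $D_\Gamma$, $\Gamma=1,2,\dots$.

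\begin{cor}\label{wegner}
Let $\beta,\Gamma,m,R$ be as in Proposition \ref{res}, and let $B=\Lambda_R$. For every bounded interval $I$ and every potential outside $B$,
$$
\EE_B\,\nu(I\cap D_\Gamma)\le C\ell_\eps^m\Psi(|I|).
$$
\end{cor}
\pf We may assume that there is a point $z\in I\cap[-E_0,E_0]$. For $0<w\le1$ let $\ee=\{\nu(I\cap D_\Gamma)\ge w\}$. On this event put
$$
h^\omega=\frac{E_{H^\omega}(I\cap D_\Gamma)\delta_0}{\nu(I\cap D_\Gamma)} .
$$
This is an average of the functions $\psi_E$ with $E\in D_\Gamma$, so (a) holds with $y=0$. Moreover $\|h^\omega\|\le w^{-1/2}$ and $\|(H^\omega-z)h^\omega\|\le|I|w^{-1/2}$. The sum in (c) equals
$$
\langle h^{\omega'},(H^\omega-z)h^\omega\rangle-\langle(H^{\omega'}-z)h^{\omega'},h^\omega\rangle .
$$
So (b) and (c) hold with $\delta=2|I|/w$. Hence $\PP_B(\ee)\le C\ell_\eps^mw^{-\beta}\Psi(|I|)$, and we integrate over $0<w\le1$. \qed

\medskip
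\leftline{\bf Proof of Theorem \ref{ids}:}
By (\ref{cs}) and translation invariance, $\EE|\nu_a|(I)\le\nn(I)$. Take $\Gamma=2\sum_a\br{a}^{-q}$. Then (\ref{markov}) gives $\EE\nu(I\setminus D_\Gamma)\le\nn(I)/2$. Thus $\nn(I)\le2\EE\nu(I\cap D_\Gamma)$, and Corollary \ref{wegner} applies. \qed

\section{Proof of the main Theorem}

We take $q=\gamma/s$, which lies in $(d,r)$.

\medskip
\leftline{\bf Proof of Theorem \ref{main}(i):}
Fix $z\in\CC^+$, and write $\eta=\operatorname{Im}z$ and $u=u_z$. Solving the equation on $\ZZ^d\setminus\{0\}$ gives the deterministic bound $\|u\|\le1+\|H_0\|/\eta$. Put
$$
\Phi_y(f)=\Big(\sum_a\br{a-y}^{-\gamma}|f(a)|^s\Big)^{1/s}.
$$
Since $s<1$, we have $\|f(y+\cdot)\|_*\le\Phi_y(f)$. By Lemma \ref{iter} it is enough to prove
\begin{equation}\label{subh}
\EE|u(y)|^s\le\theta_1(\eps)\,\EE\,\Phi_y(u)^s\qquad(y\ne0),
\end{equation}
with $\theta_1(\eps)\to0$ uniformly in $y$ and $z$.

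If $|z|>E_0+1$, the equation at $y$ gives $|u(y)|\le C\eps\Phi_y(u)$, which suffices. So let $|z|\le E_0+1$. Fix $\beta$ with $\max\{s,\alpha\}<\beta<1$ and a large $\Gamma$. Take $m$ and $R$ from Proposition \ref{res}, let $B=(y+\Lambda_R)\setminus\{0\}$, and fix the potential outside $B$. The constants below may depend on $\Gamma$.

\emph{A reference potential.} Choose $c_3>0$ so small that, for every $z$, the event $\min_{a\in B}|\omega_a-z|<c_3$ has probability less than $1/2$. By Markov's inequality there is $\tilde\omega\in(\supp\mu)^B$ outside this event whose solution $\tilde u$ satisfies
\begin{equation}\label{ref}
\tilde\Phi^s\le2\,\EE_B\Phi_y(u)^s,\qquad\text{where }\tilde\Phi=\Phi_y(\tilde u)>0 .
\end{equation}
The equation for $\tilde u$ gives
\begin{equation}\label{refsmall}
|\tilde u(a)|\le c_3^{-1}\eps|(H_0\tilde u)(a)|\le C\eps\tilde\Phi\qquad(a\in B).
\end{equation}

\emph{The resonant potentials.} For $\lambda>0$ let
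$$
\ee_\lambda=\big\{\omega\in(\supp\mu)^B:\ |u(y)|\ge\lambda\tilde\Phi,\quad\Phi_y(u)\le\Gamma|u(y)|\big\}.
$$
The functions $h^\omega=u/u(y)$ satisfy (a) and (b) of Proposition \ref{res}. We claim that for $\lambda\ge\eps$ they satisfy (c) with $\delta=C\eps/\lambda$.

Let $\omega\in\ee_\lambda$ and $g=u-\tilde u$. Then $g(0)=0$, and
$$
(H^\omega-z)g=b\ \text{ on }\ZZ^d\setminus\{0\},\qquad b=\sum_{a\in B}(\tilde\omega_a-\omega_a)\tilde u(a)\delta_a .
$$
By (\ref{refsmall}) and the definition of $\ee_\lambda$, on $B$ we have $|b|\le C\eps\tilde\Phi$ and $|u|+|g|\le C|u(y)|$. Taking the imaginary part of $\langle g,(H^\omega-z)g\rangle=\langle g,b\rangle$ gives
$$
\eta\|g\|^2\le C\eps\tilde\Phi|u(y)| .
$$
Let $u',g',b'$ correspond to a second potential $\omega'\in\ee_\lambda$. Green's identity reads
$$
\sum_{a\in B}(\omega_a-\omega'_a)\overline{g'(a)}g(a)=\langle g',b\rangle-\langle b',g\rangle+2i\eta\langle g',g\rangle .
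$$
The right side is at most $C\eps\tilde\Phi(|u(y)|+|u'(y)|)$ in modulus. By (\ref{refsmall}), replacing $g,g'$ by $u,u'$ on the left makes an error with the same bound. Dividing by $|u(y)u'(y)|$ proves the claim. Therefore
$$
\PP_B(\ee_\lambda)\le C\ell_\eps^m\Psi(\eps/\lambda)\qquad(\lambda\ge\eps).
$$

\emph{Integration.} Substituting $\delta=\eps/\lambda$, we find
\begin{align*}
\EE_B\big(|u(y)|^s;\ \Phi_y(u)\le\Gamma|u(y)|\big)
&=\tilde\Phi^s\int_0^\infty s\lambda^{s-1}\PP_B(\ee_\lambda)\,d\lambda\\
&\le\eps^s\tilde\Phi^s\Big(1+C\ell_\eps^m\int_0^1\delta^{-s-1}\Psi(\delta)\,d\delta\Big).
\end{align*}
As $\beta>s$, the integral over $(0,\eps^2)$ is $C\eps^{2\alpha-2s}$. The integral over $(\eps^2,1)$ is at most $2\ell_\eps\max\{1,\eps^{2\alpha-2s}\}$. On the complementary event, $|u(y)|^s\le\Gamma^{-s}\Phi_y(u)^s$. With (\ref{ref}) we obtain
$$
\EE_B|u(y)|^s\le\Big(\Gamma^{-s}+C_\Gamma\,\ell_\eps^{m+1}\big(\eps^s+\eps^{2\alpha-s}\big)\Big)\,\EE_B\Phi_y(u)^s .
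$$
Since $s<2\alpha$, the bracket is as small as we wish if $\Gamma$ is large and then $\eps$ is small. Integrating over the remaining variables proves (\ref{subh}). \qed

\medskip
We turn to part (ii). From now on $\eps$ is fixed so that (i) holds, and constants may depend on it. Fix $0<\kappa<\kappa'<\gamma-d$, and put
$$
[f]=\sum_x\br{x}^\kappa|f(x)|^s .
$$
Then $[f-g]$ is a complete metric on $\{f:[f]<\infty\}$, and $\|f\|^s\le[f]$.

\begin{lemma}\label{incr}
There is $c_*>0$, depending only on $d,s,\kappa,\kappa'$, with the following property. For every $a\in\ZZ^d$ there is $C_a$ such that
$$
\PP\big([G(z)\delta_a-G(z')\delta_a]>C_a\eta^{c_*}\big)\le C_a\eta^{c_*}
$$
whenever $z,z'\in\CC^+$ and $|z-z'|\le\eta\le1$.
\end{lemma}
\pf Let $Z(z,x)=\sum_y\br{y-x}^{\kappa'}|G(y,x;z)|^s$. By part (i), this is $|G(x,x;z)|^s$ times a variable of bounded mean. By (\ref{tail}) and $s<2\alpha$,
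$$
\PP(Z(z,x)>\lambda)\le C\lambda^{-\alpha/(2s)}+C\lambda^{-1/2}\le C\lambda^{-1/4}\qquad(\lambda\ge1).
$$
Put $b=\kappa'-\kappa$ and let $L\ge1$. For the sites $|y|\le L$ we use $G(z)-G(z')=(z-z')G(z)G(z')$ and $\|G(z)^*\delta_y\|^s=\|G(z)\delta_y\|^s\le Z(z,y)$. This gives
\begin{align*}
[G(z)\delta_a-G(z')\delta_a]\le{}&C_aL^{-b}\big(Z(z,a)+Z(z',a)\big)\\
&+C\eta^sL^\kappa Z(z',a)\sum_{|y|\le L}Z(z,y).
\end{align*}
Outside an event of probability $C(L^{-b/8}+L^{-d})$, we have $Z(z,a),Z(z',a)\le L^{b/2}$ and $Z(z,y)\le L^{8d}$ for all $|y|\le L$. The right side is then at most $C_a(L^{-b/2}+\eta^sL^{\kappa'+9d})$. Take $L=\eta^{-s/(\kappa'+9d+1)}$. \qed

\medskip
\leftline{\bf Proof of Theorem \ref{main}(ii):}
We now choose a new $\beta$, with $\max\{\alpha,1-c_*\}<\beta<1$. This puts no further condition on $\eps$, since Corollary \ref{wegner} holds for all $\eps\le1$. Fix an integer $\Gamma\ge1$, and let $B=\Lambda_R$ be the cube in that corollary. Let $\tilde\omega$ agree with $\omega$ outside $B$ and be an independent copy of $\omega$ on $B$. Write $\tilde G$ for the resolvent of $H^{\tilde\omega}$.

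Let $I$ be a dyadic interval of length $2^{-k}$, $k\ge1$, that meets $[-E_0,E_0]$. Let $z_I$ be its midpoint plus $i|I|$, and let $\hat I$ be its parent. Then $|z_I-z_{\hat I}|\le2^{1-k}$. Call $I$ \emph{bad} if
$$
[\tilde G(z_I)\delta_a-\tilde G(z_{\hat I})\delta_a]>C_a2^{(1-k)c_*}\quad\text{for some }a\in B .
$$
This event does not depend on $(\omega_a)_{a\in B}$. So Corollary \ref{wegner} and Lemma \ref{incr} give
$$
\EE\sum_{I\text{ bad}}\nu(I\cap D_\Gamma)\le C\sum_{k\ge1}2^k\,2^{-c_*k}\,2^{-\beta k}<\infty .
$$
Almost surely, then, $\nu$-almost every $E\in D_\Gamma$ lies in only finitely many bad intervals.

Fix such an $E$. Let $I_k$ be the dyadic interval of length $2^{-k}$ containing it, and put $z_k=z_{I_k}$. For each $a\in B$ the sequence $\tilde G(z_k)\delta_a$ is Cauchy for $[\,\cdot\,]$. It converges, also in $\ell^2$, to a function $g_a$ with $[g_a]<\infty$. The resolvent identity for $f_k=G(z_k)\delta_0$ is
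\begin{equation}\label{rank}
f_k=\tilde G(z_k)\delta_0+\sum_{a\in B}(\tilde\omega_a-\omega_a)f_k(a)\,\tilde G(z_k)\delta_a .
\end{equation}

The dyadic intervals of length $2^{-k}$ and $\nu$-measure less than $2^{-3k/2}$ have total $\nu$-measure at most $C2^{-k/2}$. Discarding another $\nu$-null set, we may therefore assume that
$$
\|f_k\|^2\ge\tfrac12\,4^k\,\nu(I_k)\to\infty .
$$
By (\ref{rank}), $N_k=\max_{a\in B}|f_k(a)|$ tends to infinity too. Again by (\ref{rank}), a subsequence of $f_k/N_k$ converges in $\ell^2$ to a function $\psi$ with $\max_B|\psi|=1$. Since $(H^\omega-z_k)f_k=\delta_0$, we get $H^\omega\psi=E\psi$.

Thus $\nu$-almost every point of $D_\Gamma$ is an eigenvalue. This holds for every $\Gamma$, and there are only countably many eigenvalues. So $\nu$ is almost surely purely atomic. By translation invariance the same is true of the spectral measure of every $\delta_x$, and the spectrum is pure point.

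Finally suppose that $\nu(\{E\})>0$. Then the discussion above applies to $E$ for some $\Gamma$. As $|E-z_k|\le2\operatorname{Im}z_k$, the vectors $(E-z_k)f_k$ converge to $E_{H^\omega}(\{E\})\delta_0$. Multiplying (\ref{rank}) by $E-z_k$ shows that this limit is a linear combination of the $g_a$. By translation invariance, almost surely $[E_{H^\omega}(\{E\})\delta_x]<\infty$ for all $E$ and $x$. This holds simultaneously along a sequence $\kappa\uparrow\gamma-d$. The Gram--Schmidt process, applied to these vectors in each eigenspace, gives the required basis. \qed

\section{Proof of Theorem \ref{sharp}}

We find a scale on which the shifts of the site energies are still smaller than the hopping, while resonant pairs are no longer very rare.

Fix $s$ with $d/r<s<1$, so that $s>2\alpha$. Let $\vartheta>0$ be a small number, to be fixed below. Until then the constants do not depend on it. Define $\eta$ and $R$ by
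$$
\eps^s\eta^{\alpha-s}=\vartheta,\qquad \eps R^{-r}=\eta .
$$
As $\eps\to0$ we have $\eta\to0$, and
\begin{equation}\label{scales}
R=(\vartheta\eps^{-\alpha})^{\frac1{r(s-\alpha)}}\to\infty,\qquad R^d\eta^\alpha=\vartheta R^{d-rs}\le\vartheta .
\end{equation}

Let $z=E+i\eta$. For a finite set $A$ and $x\in A$, let $\varphi^A_x\in\ell^2$ be the function that equals $\delta_x$ on $A$ and satisfies $(H^\omega-z)\varphi=0$ outside $A$. For $x,y\in A$ put
\begin{align*}
\sigma^A(y,x)&=\eps(H_0\varphi^A_x)(y),\\
S^A(y,x)&=((H^\omega-z)\varphi_x^A)(y)=(\omega_x-z)\delta_{xy}+\sigma^A(y,x).
\end{align*}
The matrix $\sigma^A$ does not depend on $(\omega_a)_{a\in A}$. The matrix $S^A$ is the inverse of $(G(y,x;z))_{y,x\in A}$, and $\operatorname{Im}S^A(x,x)=-\eta\|\varphi_x^A\|^2\le-\eta$.

Let $y\notin A$ and $A'=A\cup\{y\}$. Then $\varphi^A_x=\varphi^{A'}_x+\varphi^A_x(y)\varphi^{A'}_y$. The equation at $y$ gives
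\begin{equation}\label{feenberg}
\varphi^A_x(y)=-\frac{\sigma^{A'}(y,x)}{S^{A'}(y,y)} .
\end{equation}
As a function of $\omega_y$, the quantity $|S^{A'}(y,y)|^{-1}$ is at most $1/\eta$, and it exceeds $\lambda$ with probability at most $C\lambda^{-\alpha}$. Hence
\begin{equation}\label{onesite}
\EE|\varphi^A_x(y)|^p\le C_p\,\eta^{\alpha-p}\,\EE|\sigma^{A'}(y,x)|^p\qquad(\alpha<p<1).
\end{equation}

\emph{The effective hopping.} The function $f(y)=\sup_{A\ni0}\EE|\varphi^A_0(y)|^s$ is bounded and $f(0)=1$. By (\ref{onesite}),
$$
f(y)\le C\vartheta\sum_a\br{y-a}^{-rs}f(a)\qquad(y\neq0).
$$
For small $\vartheta$, Lemma \ref{iter} gives $f(y)\le C\vartheta\br{y}^{-rs}$ for $y\ne0$. Inserting this in the definition of $\sigma^A$, we get for distinct $x,y\in A$
\begin{equation}\label{offdiag}
\EE\big|\sigma^A(y,x)-\eps t(y-x)\big|^s\le C\vartheta\,\eps^s\br{y-x}^{-rs}.
\end{equation}

\emph{The energy shift.} We have $\sigma^A(x,x)=\sum_{y\notin A}\eps t(x-y)\varphi^A_x(y)$. By (\ref{onesite}), (\ref{offdiag}) and Jensen's inequality,
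$$
\EE|\eps t(x-y)\varphi^A_x(y)|^p\le C_p\,\eta^{\alpha-p}\eps^{2p}\br{y-x}^{-2rp}\qquad(\alpha<p\le s).
$$
For the terms with $|y-x|\le R$ we use an exponent $p$ with $\alpha<p<d/(2r)$. This is where $r<d/(2\alpha)$ is needed. For the terms with $|y-x|>R$ we use $p=s$. In each case the $p$-th moment of the partial sum is at most
$$
C\eta^{\alpha-p}\eps^{2p}R^{d-2rp}=C\eta^pR^d\eta^\alpha\le C\vartheta\eta^p .
$$
By Markov's inequality,
\begin{equation}\label{diag}
\PP\big(|\sigma^A(x,x)|>\eta\big)\le C\vartheta .
\end{equation}

\emph{Resonant pairs.} Let $R\le|y|\le2R$ and $A=\{0,y\}$. Then $\eps|t(\pm y)|$ is comparable to $\eta$. By (\ref{offdiag}) and (\ref{diag}), we can now fix $\vartheta$ so that the following event has probability at least $1/2$: all entries of $\sigma^A$ have modulus at most $C\eta$, and $|\sigma^A(y,0)|\ge c\eta$. This event is independent of $\omega_0$ and $\omega_y$.

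Suppose that $\operatorname{dist}(E,\supp\mu)\le\eta$. By $\alpha$-regularity, each of the events $|\omega_y-E|\le2\eta$ and $|\omega_0-E|\le2\eta$ has probability at least $c\eta^\alpha$. Note that $u_z=\varphi_0^{\{0\}}$. From (\ref{feenberg}) and the formula for the inverse of a $2\times2$ matrix,
$$
|u_z(y)|=\frac{|\sigma^A(y,0)|}{|S^A(y,y)|},\qquad|G(y,0;z)|=\frac{|\sigma^A(y,0)|}{|\det S^A|}.
$$
It follows that
\begin{equation}\label{lower}
\PP\big(|u_z(y)|\ge c\big)\ge c\eta^\alpha,\qquad\PP\big(|G(y,0;z)|\ge c/\eta\big)\ge c\eta^{2\alpha}.
\end{equation}

Since $\mu(I)\le C|I|^\alpha$, the $\eta$-neighbourhood of $\supp\mu$ has Lebesgue measure at least $c\eta^{1-\alpha}$. By Plancherel's theorem and (\ref{lower}),
$$
2\eta\int_0^\infty e^{-2\eta\tau}\,\EE|\langle\delta_y,e^{-i\tau H^\omega}\delta_0\rangle|^2d\tau=\frac\eta\pi\int_\RR\EE|G(y,0;E+i\eta)|^2dE\ge c\eta^\alpha .
$$
Multiply this bound, and the first bound in (\ref{lower}), by $|y|^\kappa$ and sum over $R\le|y|\le2R$. With (\ref{scales}) we get
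$$
\min\{X_\kappa(\eps),M_\kappa(\eps)\}\ge cR^{\kappa+d}\eta^\alpha\ge c\,\eps^{-\frac{\alpha(\kappa+d-rs)}{r(s-\alpha)}}
$$
for small $\eps$. Letting $s\downarrow d/r$ proves the theorem. \qed

\section{Examples}\label{sec-ex}

\begin{exam}
Every $\alpha$-regular measure satisfies Hypothesis \ref{hyp}(b). Indeed, suppose that $|I|\le1/K$ and that $I$ contains a point $v\in\supp\mu$. Then $KI$ contains the interval of radius $(K-1)|I|/2$ about $v$. So
$$
\mu(KI)\ge c\big((K-1)|I|/2\big)^\alpha\ge2\mu(I)
$$
when $K$ is large.

The standard case is the Cantor measure $\mu_\varrho$, $0<\varrho<1/2$. This is the law of $\sum_{n\ge1}\pm\varrho^n$ with independent fair signs. It is $\alpha$-regular with $\alpha=\log2/\log(1/\varrho)$.
\end{exam}

\begin{exam}
The kernel $t(x)=|x|^{-r}$ for $x\ne0$, with the Euclidean norm and $r>d$, satisfies Hypothesis \ref{hyp2}. Suppose that $\varphi\ne0$ and $H_0\varphi$ are both finitely supported. Let $\rho=\max\{|a|:\varphi(a)\ne0\}$, and put
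$$
F(x)=\sum_a\varphi(a)|x-a|^{-r},\qquad x\in\RR^d,\ |x|>\rho .
$$
For $v\in\ZZ^d\setminus\{0\}$, the function $\tau\mapsto\sum_a\varphi(a)|v-\tau a|^{-r}$ is real analytic where $\rho|\tau|<|v|$. At $\tau=1/n$ it equals $n^rF(nv)$, which is zero for large $n$. So it vanishes identically. Hence $F=0$ on all rational rays, and by continuity $F=0$ for $|x|>\rho$. But $F$ is unbounded near any $a\in\supp\varphi$ with $|a|=\rho$, a contradiction.

Take $\mu=\mu_\varrho$. For $\varrho\ge1/4$, Theorem \ref{main} gives pure point spectrum at large disorder for every $r>d$. For the middle third Cantor measure, the condition $r>d/\alpha$ would ask for $r>d\log3/\log2\approx1.58\,d$. For $\varrho<1/4$, Theorems \ref{main} and \ref{sharp} place the transition of the large disorder limit at $r=d\log(1/\varrho)/\log4$.
\end{exam}

\begin{exam}
Let $H_0$ be the fractional Laplacian $(-\Delta)^\sigma$, $0<\sigma<1$, minus its constant diagonal. It satisfies Hypothesis \ref{hyp2}(a) with $r=d+2\sigma$, see Gebert--Rojas-Molina \cite{GR}.

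Suppose that the symbol $\big(\sum_j(2-2\cos\xi_j)\big)^\sigma$ were a quotient of trigonometric polynomials. Their lowest order Taylor terms at $\xi=0$ would be non-zero homogeneous polynomials with $P(\xi)=|\xi|^{2\sigma}Q(\xi)$. Comparing degrees forces $2\sigma=1$. The two sides then have opposite parity under $\xi\mapsto-\xi$, which is impossible.

So Theorem \ref{main} applies. With the middle third Cantor measure as single site distribution, the fractional Anderson model has pure point spectrum at large disorder, for every $0<\sigma<1$ and in every dimension.
\end{exam}

\end{document}
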